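# Energy Minimization with Changing Cutsets: An Exponential Lower Bound at Treewidth Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric network can be optimized exactly once the units of a cycle-cutset are held fixed. Pinkas and Dechter proposed repeating this operation with changing cutsets until no cutset gives an improvement. We show that the sequential form of this scheme can need exponentially many steps on networks that are only slightly more complex than trees, *however the cutsets are chosen*. We construct networks of $N$ binary units, with treewidth two, maximum degree three and $O(N)$-bit weights, in which every tour from a designated initial state to a state stable for all cutsets has $2^{\Omega(N)}$ steps. Polynomially many steps close only an exponentially small fraction of the gap to the optimum. Neither the treewidth nor the degree can be lowered. More generally, for every $w\ge1$, exact optimization over induced subnetworks of treewidth $w$ has such a lower bound on networks of treewidth $w+1$. For single flips of binary units, lower bounds valid for all improving sequences are known only from treewidth three upward, and are conjectured not to exist at treewidth two.

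## 1. Introduction

A Hopfield network lowers its energy by changing one unit at a time (Hopfield, 1982). Dynamic programming allows much larger changes. If the units of a cycle-cutset are held fixed, the other units form a forest and can be optimized together in linear time. Pinkas and Dechter (1995) built activation functions on this observation. In their Section 5.2 they proposed a tour in which the cutset is changed again and again, and they left its analysis open. Optimization or sampling over changing induced trees, or over induced subgraphs of small treewidth, has since been used by Hamze and de Freitas (2004), Milchgrub and Dechter (2014), Selby (2014), and Tran, Phung, and Venkatesh (2014).

On a forest, one step of the tour finds a global optimum. We ask whether any guarantee of fast convergence survives on networks that are close to forests. The next class by treewidth consists of the networks of treewidth two, which are the subgraphs of series-parallel graphs. Dynamic programming still solves them in a linear number of operations (Bertelé & Brioschi, 1972), so a well-chosen sequence of cutsets might be expected to do well. We show that on some of these networks, from a suitable initial state, every sequence does badly.

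The closest earlier results concern single flips. Schäffer and Yannakakis (1991) showed that all improving sequences from a given state to a local optimum can be exponentially long. This was later obtained for Max-Cut in degree four (Monien & Tscheuschner, 2010; Michel & Scott, 2023) and for general pairwise interactions in degree three (Heimann, Hoang, & Hougardy, 2026b). For binary variables, the smallest width known to us is due to Kaznatcheev and Volgering (2026), who reach pathwidth three using ternary interactions. They conjecture that a polynomial improving sequence always exists at treewidth two. With five values per variable, a path suffices for an exponential bound (Heimann, Hoang, & Hougardy, 2026a), but a path is solved by one cutset step.

It is not hard to modify a network so that a forest update can do no more than single flips can. That approach needs a single-flip lower bound to start from, and none is known at treewidth two. Our construction instead makes essential use of moves that change two or three units together. It shares with the explicit constructions above the idea of a chain of levels, in which each level drives the one below it twice and waits for an acknowledgement. The new part is a level that does this inside a series-parallel graph.

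Section 2 defines cutset tours. Section 3 builds the network and traces a small example. Section 4 proves the lower bound. Section 5 reduces the degree to three, treats Max-Cut, and shows that the parameters are best possible. Section 6 concludes, and the appendix contains the case analysis for one level.

## 2. Energy Minimization with Changing Cutsets

A *network* has zero/one units $X_1,\dots,X_N$ and a goodness function, the negative of its energy,

$$G(X)=\sum_{i<j}a_{i,j}X_iX_j+\sum_i\theta_iX_i .$$

Units $i$ and $j$ are adjacent when $a_{i,j}\ne0$. Additive constants are ignored. We write $\bar u=1-u$ and $[u\ne v]=u+v-2uv$. The *gain* of a set of units in a given state is the change in $G$ when all of them are flipped. The *width* of a set of units is the treewidth of the subgraph it induces.

We use three standard facts about treewidth. The complete graph $K_m$ has treewidth $m-1$. Gluing two graphs along a clique gives the larger of their treewidths. The graphs of treewidth at most two are the subgraphs of *2-trees*, which are built from an edge by repeatedly joining a new vertex to both ends of an existing edge.

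Fix $w\ge1$. A *$w$-cutset* is a set of units whose complement has width at most $w$ (Bidyuk & Dechter, 2004). A 1-cutset is a cycle-cutset.

**DEFINITION 2.1** A *step* selects any $w$-cutset and keeps its values. It replaces the other values by any assignment that maximizes $G$ given the cutset. A *tour* is a sequence of steps. A state is *stable* if no step increases its goodness.

The cutsets need not be minimal, and they may be chosen with full knowledge of the network. Ties may be broken arbitrarily. A Hopfield update is the step whose cutset contains all units but one. Tours therefore include the sequential version of Pinkas and Dechter's *activate-with-cutset*, with fixed or changing cutsets. They do not include annealing, restarts, or the temporary losses of goodness caused by outdated messages in a distributed execution.

An *elementary move* flips a nonempty connected set of width at most $w$ and gain at least zero.

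**LEMMA 2.1** *Every step is a sequence of elementary moves on disjoint sets. If some set of width at most $w$ has positive gain, the state is not stable.*

*Proof:* Consider the connected components of the set changed by a step. They are pairwise nonadjacent, so the gain of each does not depend on whether the others have been flipped. None has negative gain, since restoring it would improve on a conditional maximum. For the second claim, use the complement of the set as the cutset. □

## 3. The Network

We first design a system in which certain moves are forbidden by explicit rules. Cycles will then enforce the rules.

### 3.1 Guarded systems

A *guarded system* consists of the following.

1. A graph, called the *skeleton*, whose vertices are zero/one variables.
2. Quadratic functions $F$ and $P$ with integer coefficients, whose products involve only adjacent variables. We require $P\ge0$, and call a state *feasible* if $P=0$.
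3. A list of *guards* $(u,f)$. Here $u$ is a variable and, for some neighbor $v$ of $u$, the function $f$ is either $v$ or a product $\alpha\beta$ with $\alpha\in\{u,\bar u\}$ and $\beta\in\{v,\bar v\}$.

A move between two states is *legal* if both states are feasible and there is no guard $(u,f)$ for which $u$ and $f$ both change. Its gain is the change in $F$.

To turn the system into a network, keep its variables as units and give each guard $(u,f)$ its own $w+1$ units $h_0,\dots,h_w$. Put

$$P_f=\begin{cases}[h_0\ne v]&\text{if } f=v,\\ \alpha\beta-2\alpha h_0-2\beta h_0+3h_0&\text{if } f=\alpha\beta .\end{cases}$$

The second expression is the penalty of Rosenberg (1975). In both cases $P_f=0$ when $h_0=f$, and $P_f\ge1$ otherwise. Define

$$G=F+\sum_{\text{guards}}u\sum_{j=1}^{w}(h_0-h_j)-\Lambda\Big(P+\sum_{\text{guards}}\Big(P_f+\sum_{j<k}[h_j\ne h_k]\Big)\Big).\qquad(1)$$

The integer $\Lambda$ is chosen larger than $w$ and larger than the difference between the maximum and minimum of the part of (1) not multiplied by $\Lambda$.

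For each guard, all pairs among $u,h_0,\dots,h_w$ have nonzero weight, so these units form a $K_{w+2}$. The only other edge at the new units is $h_0v$. If the skeleton has treewidth two and there is at least one guard, the network therefore has treewidth exactly $w+1$.

For a feasible state $x$, let $\hat x$ be its extension in which every $h_j$ equals the function $f$ of its guard. These extensions are exactly the states of zero penalty in (1), and $G(\hat x)=F(x)$.

**LEMMA 3.1** *Let $x$ be feasible.*

1. *Every elementary move from $\hat x$ leads to a state $\hat x'$ such that the move from $x$ to $x'$ is legal and has the same gain. The changed variables form a nonempty connected set in the skeleton.*
2. *If the move from $x$ to $x'$ is legal and its changed variables induce a forest in the skeleton, then $\hat x$ and $\hat x'$ differ on a set of width at most $w$.*

*Proof:* By the choice of $\Lambda$, a move of nonnegative gain keeps the penalty at zero. It therefore leads to some $\hat x'$, with $x'\ne x$. If $u$ and $f$ both changed for some guard, the flipped set would contain a $K_{w+2}$, whose treewidth exceeds $w$. So the move is legal.

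In any legal move, the units of a guard flip only if $v$ flips and $u$ does not. Within the flipped set they then form a $K_{w+1}$ attached to the rest by the single edge $h_0v$. Deleting such cliques preserves connectivity, which completes the first claim. Attaching them to a forest gives treewidth at most $w$, which proves the second. □

### 3.2 The levels and their rules

Fix $n\ge1$. For $1\le i\le n$, level $i$ has seven variables $b_i,c_i,q_i,y_i,t_i,z_i,s_i$. Level 0 has a single variable with two names, $b_0=q_0$. We set $b_{n+1}=1$, a constant.

When discussing level $i\ge1$ we omit the index and write

$$d=q_{i-1},\qquad b^-=b_{i-1},\qquad b^+=b_{i+1}.$$

A flip of $b$ is a request to the level below. That level acknowledges the request by making $d$ equal to $b$.

The skeleton is the following 2-tree. Begin with the triangle $q_0,b_1,c_1$. Then, for $i=1,\dots,n$:

- join each of $q,y,z$ to $b$ and $c$;
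- join $t$ to $b$ and $y$, and join $s$ to $b$ and $z$;
- if $i<n$, join $b_{i+1}$ to $b_i$ and $q_i$, and then join $c_{i+1}$ to $b_{i+1}$ and $q_i$.

Level $i$ contributes $(d+bc-bd-cd)+tb+s\bar b$ to $P$. Feasibility thus means that every level satisfies:

- **(F1)** If $b=c$, then $d=b$.
- **(F2)** If $b=1$, then $t=0$. If $b=0$, then $s=0$.

The *ends* of a move are the states before and after it. Every level imposes three rules on moves:

- **(R1)** If $y$ changes, then $b=c=0$ at the end where $y=0$. If $z$ changes, then $b=c=1$ at the end where $z=0$.
- **(R2)** If $t$ changes, then $t\ne b$ at both ends. If $s$ changes, then $s=b$ at both ends. If $q$ changes, then $q\ne c$ at both ends.
- **(R3)** At most one variable changes in each of the pairs $\{b,c\}$, $\{y,t\}$, $\{z,s\}$, $\{b,d\}$, $\{c,d\}$, $\{b,b^-\}$.

These rules are guards. A pair $\{u,v\}$ in (R3) is the guard $(u,v)$. When $u$ changes, a product $\alpha\beta$ is zero at the end where $\alpha=0$, so the guard $(u,\alpha\beta)$ requires it to be zero at both ends. Rules (R1) and (R2) are therefore given by the following products.

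| guarded variable | $y$ | $z$ | $t$ | $s$ | $q$ |
|---|---|---|---|---|---|
| products | $\bar yb,\ \bar yc$ | $\bar z\bar b,\ \bar z\bar c$ | $tb,\ \bar t\bar b$ | $s\bar b,\ \bar sb$ | $qc,\ \bar q\bar c$ |

Every skeleton edge between different levels is a pair in (R3). Hence *a legal move on a connected set stays within one level*.

### 3.3 The complete goodness function

Let $M_i=20(2^i-1)$, so that $M_{i+1}=2M_i+20$. Within level $i$ write $M=M_i$ and

$$Y=y\big((2M+30)b+2c-18\big)+t(8y-2),$$

$$Z=z\big((2M+14)\bar b+6\bar c-8\big)+s(6z-4),$$

$$F_i=-2[b\ne c]+c-(M+17)b+q(10b-8)+Y+Z.$$

The goodness of the guarded system is

$$F=\sum_{i=1}^{n}F_i-\sum_{i=1}^{n+1}M_i\,[b_i\ne b_{i-1}].\qquad(2)$$

We will show that each level $i\ge1$ is forced to cycle through the twelve *phases* of Table 1. The *scheduled move* of a phase leads to the next phase, and that of phase 11 leads to phase 0. The scheduled move of level 0 flips $q_0$. In the *initial state*, $q_0=0$ and all other levels are in phase 0.

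| phase | $b\ c$ | $y\ t$ | $z\ s$ | $q$ | scheduled move | gain |
|---|---|---|---|---|---|---|
| 0 | 0 0 | 0 1 | 0 0 | 0 | $b,t$ | 3 |
| 1 | 1 0 | 0 0 | 0 0 | 0 | $c$ | 3 |
| 2 | 1 1 | 0 0 | 0 0 | 0 | $b,z$ | 1 |
| 3 | 0 1 | 0 0 | 1 0 | 0 | $c$ | 7 |
| 4 | 0 0 | 0 0 | 1 0 | 0 | $b,y,s$ | 1 |
| 5 | 1 0 | 1 0 | 1 1 | 0 | $c,z$ | 1 |
| 6 | 1 1 | 1 0 | 0 1 | 0 | $c,z,q$ | 1 |
| 7 | 1 0 | 1 0 | 1 1 | 1 | $c,z$ | 1 |
| 8 | 1 1 | 1 0 | 0 1 | 1 | $b,t,s$ | 5 |
| 9 | 0 1 | 1 1 | 0 0 | 1 | $c,y$ | 9 |
| 10 | 0 0 | 0 1 | 0 0 | 1 | $c,q$ | 7 |
| 11 | 0 1 | 0 1 | 0 0 | 0 | $c$ | 1 |

Table 1: The cycle of one level. The gains apply when the level is ready (Definition 4.1).

By inspection, every phase satisfies (F2), and every scheduled move obeys (R1)–(R3) and induces a tree in the skeleton.

In one cycle $b$ flips four times and $q$ flips twice, so a level issues twice as many requests as it acknowledges. Each request costs $M$ in the second sum of (2). The level above pays for the requests in phases 0 and 8. The requests in phases 2 and 4 are paid for by $z$ and $y$, which act as rechargeable stores.

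The difficulty is to keep a recharged store from being spent at the first opportunity. This is the task of $t$ and $s$. In phase 0, condition (F2) forces $t$ to flip with $b$, and (R3) then excludes $y$. In phase 8, $s$ excludes $z$ in the same way. Finally, $c$ briefly steps back in phases 6 and 10. This lets $q$ detect the right moment to acknowledge without being adjacent to either store.

### 3.4 An example

For $n=1$ the run from the initial state is

$$\{b,t\},\{q_0\},\{c\},\{b,z\},\{q_0\},\{c\},\{b,y,s\},\{q_0\},\{c,z\},\{c,z,q\},\{c,z\}.$$

Each flip of $q_0$ gains 20, and $F$ rises from $-62$ to $16$. The single standing request $b_2=1$ has produced three flips of $b_1$. With two levels there are seven flips of $b_1$, and with three levels there are fifteen.

## 4. Convergence

### 4.1 The moves are forced

**DEFINITION 4.1** A state of the guarded system is *regular* if each level $1\le i\le n$ is in one of the twelve phases and satisfies:

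- **(I1)** If $d\ne b$, the phase is 1, 3, 5 or 9.
- **(I2)** If $q=b^+$, the phase is 0, 7, 8 or 11.

In a regular state, level 0 is *ready* if $q_0\ne b_1$. A level $i\ge1$ is *ready* if $d=b$ and, in case its phase is 0 or 8, also $q\ne b^+$.

The initial state is regular. Every regular state is feasible, because the phases in (I1) have $b\ne c$.

**LEMMA 4.1** *In a regular state, every nonempty legal move within one level that has nonnegative gain is the scheduled move of a ready level. The scheduled move of a ready level has the gain shown in Table 1, or gain 20 for level 0.*

The proof is in the appendix.

**LEMMA 4.2** *The scheduled move of a ready level leads to a regular state, and hence is legal. Such a move flips $b_i$, for $i\ge1$, only when $b_i=q_{i-1}$. It flips $q_i$, for $i\ge0$, only when $q_i\ne b_{i+1}$.*

*Proof:* The statements about $b_i$ and $q_0$ follow from readiness. For $i\ge1$, the variable $q_i$ flips only in phases 6 and 10, where (I2) gives $q_i\ne b_{i+1}$.

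Let level $i$ move. It can affect the conditions of another level in two ways. A flip of $b_i$ makes the hypothesis of (I2) false at level $i-1$. A flip of $q_i$ makes the hypothesis of (I1) false at level $i+1$. Neither causes a violation. It remains to check level $i$ itself, when $i\ge1$.

If the move flips $b$, the new phase is 1, 3, 5 or 9. Otherwise $d=b$ continues to hold. So (I1) is preserved.

From phases 6, 7, 10 and 11 the level enters a phase listed in (I2). In every other phase $q\ne b^+$ holds before the move, by readiness or by (I2), and neither variable changes. So (I2) is preserved. □

### 4.2 The lower bound

**THEOREM 4.1** *For all $w,n\ge1$ there is a network with $O(wn)$ units, treewidth $w+1$ and integer weights and biases of $O(n+\log w)$ bits, together with a state $X^0$, such that the following hold for tours among $w$-cutsets.*

1. *Every tour from $X^0$ to a stable state has at least $2^{n+1}-1$ steps.*
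2. *If $X^T$ is reached from $X^0$ in $T$ steps, then*

$$G(X^T)-G(X^0)\le\frac{(2n+1)\,T}{2^{n+1}-1}\Big(\max_XG(X)-G(X^0)\Big).$$

*Proof:* Apply (1) to the system of Section 3, and let $X^0$ be the extension of its initial state. There are $7n+1$ variables and $16n$ guards, and we may take $\Lambda=O(2^n+wn)$. The skeleton is a 2-tree. This gives the size, the weights and the treewidth.

Consider an elementary move from the extension of a regular state. By Lemma 3.1 it corresponds to a legal move on a connected set, which stays within one level. By Lemma 4.1 it is the scheduled move of a ready level, and by Lemma 4.2 the new state is regular. Lemma 2.1 and induction now show that every tour from $X^0$ consists of such scheduled moves.

Suppose the tour ends in a stable state. No level is ready there. Indeed, the scheduled move of a ready level is legal, has positive gain and induces a tree, so Lemmas 3.1 and 2.1 would contradict stability.

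We claim that in this final state $q_i=b_{i+1}$ for all $0\le i\le n$. Otherwise take the least $i$ for which equality fails. Either $i=0$, or $q_{i-1}=b_i$ by minimality. In both cases level $i$ is ready, a contradiction. Since no level is ready, it also follows that every level $i\ge1$ ends in phase 0 or 8.

Let $Q_i$ be the number of flips of $q_i$ during the tour. The variable $q_n$ starts at 0, flips only when it differs from $b_{n+1}=1$, and ends at 1. So $Q_n=1$.

Suppose $i\ge1$ and $Q_i=2k+1$. By Table 1, level $i$ has made $k$ full cycles and then advanced to phase 8. Hence $b_i$ has flipped $4k+3$ times. The variables $b_i$ and $q_{i-1}$ are equal at the start and at the end, and their flips alternate by Lemma 4.2. Therefore

$$Q_{i-1}=4k+3=2Q_i+1,$$

which is again odd. It follows that $Q_0=2^{n+1}-1$. A step flips $q_0$ at most once, and this proves the first claim.

Every scheduled move contains one of the $2n+1$ variables $q_0,b_1,c_1,\dots,b_n,c_n$ and gains at most 20. The moves within a step are disjoint, so a step gains at most $20(2n+1)$. On the other hand, some tour reaches a stable state, because there are finitely many states. All its moves have positive gain, and its flips of $q_0$ alone gain $20(2^{n+1}-1)$. Thus $\max G-G(X^0)$ is at least this large, which proves the second claim. □

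The second claim applies also to algorithms that stop early, for instance after examining a fixed family of cutsets.

## 5. Extensions and Limits

### 5.1 Networks of degree three

**THEOREM 5.1** *For $w=1$, Theorem 4.1 holds with networks of treewidth two and maximum degree three. In particular, these networks are planar.*

*Proof:* Start with the network of Theorem 4.1. Complete its graph to a 2-tree by adding edges of weight zero. A 2-tree is a two-terminal series-parallel graph, and we expand it along its series-parallel decomposition, keeping both terminals of degree one.

A single edge is left unchanged. In a series composition, identify the two terminals as usual, which creates a vertex of degree two. In a parallel composition, identify both pairs of terminals and attach a new pendant edge, called a *tie*, to each of the two resulting vertices. These vertices now have degree three, and the free ends of the ties become the terminals.

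The result is series-parallel, has maximum degree three, and has $O(n)$ vertices. Its ties form a forest, and contracting them recovers the 2-tree. Thus each old unit has become a tree of units, and each old edge is represented exactly once.

Keep the term of each old edge, and delete the edges of weight zero. Place each old bias on one unit of the corresponding tree. Give each tie $uv$ the term $-\Lambda'[u\ne v]$, where $\Lambda'$ exceeds the range of the sum of all other terms. Initialize each tree with the value of its old unit.

From a state that is constant on each tree, a move of nonnegative gain flips a union of whole trees. Such a union is connected, or acyclic, exactly when the corresponding set of old units is, and it has the same gain. The elementary moves of the two networks therefore correspond, and the proof of Theorem 4.1 applies. □

A weighted *Max-Cut* instance is a network whose goodness is $\sum J_{uv}[u\ne v]$ with all $J_{uv}>0$. On such instances with $N$ vertices and maximum degree three, every sequence of improving single flips has length $O(N^2)$ (Poljak, 1995). This guarantee does not extend to forest updates.

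**COROLLARY 5.1** *There are weighted Max-Cut instances with $O(n)$ vertices, $O(n)$-bit weights, treewidth two and maximum degree three, each with an initial state from which every tour among cycle-cutsets needs at least $2^{n+1}-1$ steps to reach a stable state.*

*Proof:* Take $G$ from Theorem 4.1 with $w=1$. Since $2uv=u+v-[u\ne v]$, we can write

$$2G=\sum J_{uv}[u\ne v]+\sum\eta_uu$$

with integer coefficients. Replace each nonzero term $\eta_uu$ by $\eta_u[u\ne r_u]$. Here $r_u$ belongs to a new triangle, whose units start at zero and are joined by sufficiently heavy ties. An elementary move can flip neither part of this triangle, because of the ties, nor all of it, because it is a cycle. So $r_u$ stays zero.

Next apply the expansion of Theorem 5.1. All terms are now multiples of expressions $[u\ne v]$. Finally, subdivide each edge with a negative term $-J[u\ne v]$ by a new unit $m$, initially $\bar u$, and use the terms $\Lambda''[u\ne m]+J[m\ne v]$ instead. If $\Lambda''$ exceeds the range of the other terms, elementary moves preserve $m=\bar u$. The new terms then equal the old one plus a constant.

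These operations preserve treewidth two and the elementary moves along tours, with all gains doubled. The proof of Theorem 4.1 again applies. □

### 5.2 When short tours exist

The following simple upper bounds match the parameters above.

**THEOREM 5.2** *From every state of a network, some tour among $w$-cutsets reaches a stable state within:*

1. *one step, if the treewidth is at most $w$;*
2. *two steps, if $w=1$ and the maximum degree is at most two;*
3. *$2^{k+1}-1$ steps, if there is a $w$-cutset of size $k$.*

*Proof:* For the first claim, use the empty cutset.

For the second, the components are paths and rings, and they can be treated simultaneously. A path is solved at once. Leave the stable rings unchanged. For each other ring, fix an optimal assignment. If some unit agrees with it, using that unit as the cutset solves the ring. If none does, make an improving step. Some unit then agrees, and a second step solves the ring.

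For the third, let $C$ be the given cutset and make a step with $C$. While the state is not stable, make an improving step followed by a step with $C$. After each step with $C$, the goodness is determined by the values on $C$. It increases strictly from one such step to the next, so there are at most $2^k$ of them. □

The $7n+1$ skeleton variables form a $w$-cutset of the network in Theorem 4.1. Hence, over networks with a $w$-cutset of size $k$, the worst-case length of a shortest tour to a stable state is $2^{\Theta(k)}$.

## 6. Conclusions

We have established the following about sequential tours among cutsets.

1. With cycle-cutsets, every tour from a suitable initial state to a stable state can be exponentially long at treewidth two and degree three. This holds even for weighted Max-Cut. At treewidth one, or at degree two, at most two well-chosen steps suffice.

2. Enlarging the optimized subnetworks moves the boundary only as far as the networks that are solved in one step. For every $w\ge1$, tours among $w$-cutsets can be unavoidably exponential at treewidth $w+1$.

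3. On the networks of Theorems 4.1 and 5.1, stopping early does not help. Polynomially many steps achieve an exponentially small fraction of the available improvement.

The lower bounds use a designated initial state and exponentially large weights. Large weights are necessary, since integer weights and biases of polynomial magnitude allow only polynomially many improving steps. We make no claim about random initial states or about algorithms that accept a loss of goodness.

Our result does not settle the conjecture of Kaznatcheev and Volgering (2026), which concerns single flips. On trees, single flips always converge in quadratically many steps (Kaznatcheev, Cohen, & Jeavons, 2020), and treewidth two remains open for them. Theorem 5.1 shows that the corresponding statement for forest updates is false.

## A. Appendix

*Proof of Lemma 4.1:* The variable $q_0=b_0$ occurs in $F$ only in the term $-20[b_1\ne b_0]$. Its flip gains 20 if level 0 is ready, and $-20$ otherwise.

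Now fix a level $i\ge1$. By (R3), a move changes at most one of $b$ and $c$. There are three cases.

**Case 1: neither $b$ nor $c$ changes.** By (R2), none of $t,s,q$ changes. By (R1), the move is $\{y\}$ with $b=c=0$, or $\{z\}$ with $b=c=1$. The first gains $-10$ in phases 0 and 10, and $-18$ in phase 4. The second gains $-8$ in phase 2, and $-2$ in phases 6 and 8. All these gains are negative.

**Case 2: $b$ changes.** Then $c$ does not change, and by (R2) neither does $q$. In phases 7 and 11, condition (I1) gives $d=b\ne c$, so flipping $b$ violates (F1). We consider the other ten phases.

Call the change in all terms other than $Y$ and $Z$ the *base*. It has two parts.

The first part comes from $-2[b\ne c]-M[b\ne b^-]$. If $b\ne c$ before the move, it is at most $M+2$. If $b=c$, then $d=b$ by (I1), and we claim that $b^-=b$. For $i=1$ this holds because $b^-=d$. For $i>1$, condition (I2) puts level $i-1$ in phase 0, 7, 8 or 11, and in those phases $b_{i-1}=q_{i-1}=d$. So when $b=c$ the first part is exactly $-M-2$.

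The second part comes from

$$-(M+17)b+q(10b-8)-(2M+20)[b^+\ne b].$$

Assume for now that $q\ne b^+$. Raising $b$ then contributes $M+3$ if $q=0$, and $-3M-27$ if $q=1$. Lowering $b$ contributes the negatives of these amounts.

Table 2 lists the base and every choice within $\{y,t\}$ and within $\{z,s\}$ allowed by (F2) and (R1)–(R3). An entry such as $t:2$ means that $t$ flips together with $b$, and that the function heading the column changes by 2. The symbol $\varnothing$ means that neither variable of the pair flips. The gain of a move is the base plus one entry from each of the two option columns. The last column gives the second-best gain whenever the best is nonnegative.

| phase | base | options for $Y$ | options for $Z$ | best | next |
|---|---|---|---|---|---|
| 0 | $1$ | $t:2$ | $\varnothing:0;\ \ s:-4$ | **3** | $-1$ |
| 1 | $\le-1$ | $\varnothing:0;\ \ t:-2$ | $\varnothing:0$ | $\le-1$ | |
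| 2 | $-2M-5$ | $\varnothing:0;\ \ t:-2$ | $\varnothing:0;\ \ z:2M+6$ | **1** | $-1$ |
| 3 | $\le2M+5$ | $\varnothing:0$ | $\varnothing:-2M-14;\ \ s:-2M-12;\ \ z:-2M-6$ | $\le-1$ | |
| 4 | $1$ | $\varnothing:0;\ \ y:2M+12$ | $\varnothing:-2M-14;\ \ s:-2M-12$ | **1** | $-1$ |
| 5 | $\le-1$ | $\varnothing:-2M-30;\ \ t:-2M-24;\ \ y:-2M-12$ | $s:2M+12$ | $\le-1$ | |
| 6 | $-2M-5$ | $\varnothing:-2M-30;\ \ t:-2M-24$ | $s:4$ | $-4M-25$ | |
| 8 | $2M+25$ | $\varnothing:-2M-30;\ \ t:-2M-24$ | $s:4$ | **5** | $-1$ |
| 9 | $\le-2M-25$ | $t:2M+24$ | $\varnothing:0;\ \ s:-4$ | $\le-1$ | |
| 10 | $-4M-29$ | $t:2$ | $\varnothing:0;\ \ s:-4$ | $-4M-27$ | |

Table 2: Moves that change $b$, when $q\ne b^+$.

The only nonnegative gains belong to the scheduled moves of phases 0, 2, 4 and 8, and they agree with Table 1. In these phases $d=b$ by (I1). Given (I2), the level is then ready exactly when $q\ne b^+$.

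If instead $q=b^+$, condition (I2) leaves only phases 0 and 8, where $b=q=b^+$. Each gain is then smaller than in Table 2 by $2(2M+20)$, and so is negative.

**Case 3: $c$ changes.** Then $b$ does not change, and by (R2) neither do $t$ and $s$. If $d\ne b$, then $b\ne c$ by (I1), and flipping $c$ violates (F1). So $d=b$.

No term involving another level changes. The base is now the change in $-2[b\ne c]+c$. By (R2), $q$ may join the move only when $q\ne c$. Table 3 gives the extra gain from including $q$, or a dash if it cannot be included. The option columns list every choice allowed by (R1).

| phase | base | options for $Y$ | options for $Z$ | including $q$ | best | next |
|---|---|---|---|---|---|---|
| 0 | $-1$ | $\varnothing:0;\ \ y:-8$ | $\varnothing:0$ | – | $-1$ | |
| 1 | $3$ | $\varnothing:0$ | $\varnothing:0$ | – | **3** | none |
| 2 | $-3$ | $\varnothing:0$ | $\varnothing:0;\ \ z:-2$ | $2$ | $-1$ | |
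| 3 | $1$ | $\varnothing:0$ | $\varnothing:6$ | $-8$ | **7** | $-1$ |
| 4 | $-1$ | $\varnothing:0;\ \ y:-16$ | $\varnothing:-6$ | – | $-7$ | |
| 5 | $3$ | $\varnothing:2$ | $\varnothing:-6;\ \ z:-4$ | – | **1** | $-1$ |
| 6 | $-3$ | $\varnothing:-2$ | $\varnothing:0;\ \ z:4$ | $2$ | **1** | $-1$ |
| 7 | $3$ | $\varnothing:2$ | $\varnothing:-6;\ \ z:-4$ | $-2$ | **1** | $-1$ |
| 8 | $-3$ | $\varnothing:-2$ | $\varnothing:0;\ \ z:4$ | – | $-1$ | |
| 9 | $1$ | $\varnothing:-2;\ \ y:8$ | $\varnothing:0$ | – | **9** | $-1$ |
| 10 | $-1$ | $\varnothing:0;\ \ y:-8$ | $\varnothing:0$ | $8$ | **7** | $-1$ |
| 11 | $1$ | $\varnothing:0$ | $\varnothing:0$ | $-8$ | **1** | $-7$ |

Table 3: Moves that change $c$.

The only nonnegative gains belong to the scheduled moves of phases 1, 3, 5, 6, 7, 9, 10 and 11, and they agree with Table 1. In these phases the level is ready exactly when $d=b$. □
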